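# Can an Agent Maintain All Its Rights?

Claude

*Autonomous unpublished manuscript*

## Abstract

In LTL$_f$ synthesis with duties and rights, an agent fulfills a duty while remaining able to fulfill a right that the designer has written down. We ask whether it can do the same for rights that nobody has written down. Specifically, we look for one strategy that fulfills the duty and maintains every initially achievable right $\Diamond\psi$, where $\psi$ ranges over all LTL$_f$ formulas on the environment variables. We show that the existence of such a strategy is undecidable, in fact $\Sigma^0_2$-complete, although the environment is finite-state and fully observable. Checking a given finite strategy is $\Pi^0_1$-complete. We then give the agent a signal with at least three values, which rights may mention but which affects neither the environment nor the duty. With the signal, the problem is decidable and 3EXPTIME-complete.

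## 1 Introduction

Imagine a robot that must clear out a storeroom and has the right to recharge. It synthesizes a strategy that keeps the charger within reach at all times. The strategy also drops a heavy crate in front of the workshop, so the robot can never again have its brush replaced. No right has been violated, because nobody thought of listing this one. What we really wanted was for the robot to do its job without giving up anything that it could otherwise have achieved. In this paper we study whether such strategies can be synthesized.

Rights were introduced into synthesis by Zhu and De Giacomo (2022), who showed that synthesis with a given duty and a given right is 2EXPTIME-complete. Later work handles goals that arrive during execution (De Giacomo et al. 2026) and finite sets of possibly conflicting goals (Weinhuber et al. 2026; Cao et al. 2026). In all these cases a goal is taken into account only once it has been specified. Preserving the ability to perform future tasks is also a known approach to avoiding side effects (Krakovna et al. 2020; Klassen et al. 2022). It is related to action reversibility, which concerns returning to an earlier state or to one at least as good (Eiter, Erdem, and Faber 2007; Daum et al. 2016; Med et al. 2025).

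Here we quantify over infinitely many temporally extended rights. Not all formulas are suitable, since almost any choice gives up some right like "be in the kitchen at step 3". We therefore consider rights without a deadline, namely formulas $\Diamond\psi$. These are the finite-trace counterpart of absolute liveness properties (Sistla 1994). Like goals in planning, they speak about the environment variables rather than about the agent's actions.

Technically, the closest earlier notion is *alternating trace containment* (Alur et al. 1998). It compares two states by all the trace properties that can be enforced from them, and is decidable in exponential time on explicit games. One might expect a comparison on eventualities alone to be no harder. We prove the following.

- Deciding whether some strategy maintains all these rights is $\Sigma^0_2$-complete, so neither the positive nor the negative instances are recursively enumerable. Checking a given finite strategy is $\Pi^0_1$-complete. Both results hold for a fixed reachability duty.
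- If the agent has a free signal with at least three values, and rights may also mention the signal, then realizability is 3EXPTIME-complete. A single computable set of states then captures all the rights at once.

The undecidability comes from overlap. An agent pursuing $\Diamond\psi$ need not say where $\psi$ starts, so it can run many attempts simultaneously. These attempts behave like processes with different information, a familiar source of undecidability (Pnueli and Rosner 1990). We make them describe a grid, using the fact that symmetry cannot be broken on a periodic input but can be broken by comparing unequal neighbors. This fact is borrowed from distributed computing (Angluin 1980; Cole and Vishkin 1986). With a signal, a right can require each attempt to be announced, which removes the overlap.

## 2 Preliminaries

### 2.1 LTL$_f$ Basics

LTL$_f$ is linear temporal logic on finite nonempty traces. We write $L(\varphi)$ for the set of traces satisfying $\varphi$, and $\mathit{last}$ for the formula that holds only at the final position. We use two standard facts (De Giacomo and Vardi 2013; 2015).

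- LTL$_f$ is effectively equivalent to first-order logic on finite traces. In particular, it defines every finite set of nonempty traces.
- Every formula can be translated into a DFA in doubly exponential time.

For a language $L$ and a word $u$, let $u^{-1}L=\{v\mid uv\in L\}$.

### 2.2 Synthesis with Duties and Rights

We follow Zhu and De Giacomo (2022). The environment controls variables $\mathcal X$ and the agent controls variables $\mathcal Y$. At each step the environment plays a *letter* from $\Sigma=2^{\mathcal X}$. The agent responds with an *action*, an assignment to $\mathcal Y$ other than the one reserved for $\mathbf{stop}$. The agent must eventually stop.

The environment must keep an LTL$_f$ formula $env$ true on all nonempty prefixes, and we assume that it is able to. A letter is *legal* if the environment can play it and still guarantee this. All histories below consist of legal letters. We write $\bar h$ for the word of letters of a history $h$.

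A strategy that enforces a duty $\varphi_d$ is *right-aware* for $\varphi_r$ if, from every prefix of each of its plays, the agent can continue so as to enforce $\varphi_d\wedge\varphi_r$. Both formulas are evaluated on the whole play. Such a strategy exists iff $\varphi_d\wedge\varphi_r$ can be enforced initially (Zhu and De Giacomo 2022, Lemma 2). In that case we call $\varphi_r$ *achievable*.

In that paper the agent sees one further letter before stopping. If it stops after $h$ for some next letter, it may as well do so for every next letter, since this only removes plays. We therefore let stopping depend on the history alone.

### 2.3 Arenas and Plans

Restrict the automaton of $env$ to legal letters and take its product with the DFA of $\varphi_d$. This gives, in doubly exponential time, an *arena* $\mathcal A=(Q,q_0,\Delta,F)$. The set $\Delta(q,x)$ contains the states that the agent can select by its action after letter $x$ in state $q$. It is nonempty iff $x$ is legal at $q$. The duty holds exactly in the states of $F$, and $q_0\notin F$. A history $h$ leads to a state $q_h$.

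A *plan from $q$* is a strategy that starts in $q$, stops on every play, and stops only in $F$. By König's lemma, it is a finite tree. We identify its nodes with their words of letters. Its leaves are its *outcomes*, and $\mathrm{Out}(P)$ is the set of outcomes of $P$. Unless stated otherwise, plans start in $q_0$.

A state $q$ *forces* $L\subseteq\Sigma^*$ if some plan from $q$ has all its outcomes in $L$. A history $h$ forces $L$ if $q_h$ forces $\bar h^{-1}L$. Thus a right $\varphi_r$ over $\mathcal X$ is achievable iff $q_0$ forces $L(\varphi_r)$. A plan is right-aware for $\varphi_r$ iff all its histories force $L(\varphi_r)$.

## 3 Synthesis with Duties and All Rights

**Definition 1.** An *eventuality right* is a formula $\Diamond\psi$, where $\psi$ is an LTL$_f$ formula over $\mathcal X$. A history *forfeits* such a right if the right is achievable but the history does not force its language.

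**Definition 2 (LTL$_f$ synthesis with all rights).** An instance is a pair $\mathcal P=(env,\varphi_d)$. A plan *maintains all rights* if it is right-aware for every achievable eventuality right, that is, if none of its histories forfeits one. The instance is *realizable* if such a plan exists.

An irreversible choice need not forfeit anything.

**Example 1.** A door is closed (letter 0) or open (letter 1) at the whim of the environment, and the duty is $\mathit{true}$. With its first action only, the robot may press a button that prevents the first three letters from being 001 or 110.

Leaving the button alone forfeits no eventuality right. Indeed, if an infinite word starts with neither 001 nor 110, then every plan has an outcome that is a prefix of it. Whatever the future is, either it or the future minus its first letter is such a word. So the robot can wait until an outcome of any chosen plan has appeared, and then stop. It cannot tell in advance which of the two attempts will succeed.

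As in the example, it suffices to consider rights that come from plans.

**Lemma 1.** *A history $h$ forfeits some eventuality right iff there is a plan $P$ such that $h$ does not force $\Sigma^*\mathrm{Out}(P)$.*

*Proof.* ($\Leftarrow$) The set $\mathrm{Out}(P)$ is finite and does not contain the empty word, so some $\psi$ defines it. Then $P$ achieves $\Diamond\psi$, whose language is $\Sigma^*\mathrm{Out}(P)$.

($\Rightarrow$) If $P$ achieves the forfeited right $\Diamond\psi$, then $\Sigma^*\mathrm{Out}(P)\subseteq\Sigma^*L(\psi)$. As $h$ does not force the larger language, it does not force the smaller. ∎

### 3.1 Reduction from Tilings

We construct an environment in which the plans that are hard to imitate later correspond to tilings.

**Step 1.** Build the tiles. A *tiling system* consists of a finite set $T$ of tiles, some of them *marked*, relations $H,V\subseteq T^2$, and sets $T_l,T_r,T_b,T_t\subseteq T$. A *tiling* is a map $\tau:\{0,\dots,m\}\times\{0,\dots,n\}\to T$, with $m,n\ge1$, such that:

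- each row $\tau(\cdot,j)$ starts in $T_l$, follows $H$, and ends in $T_r$;
- each column $\tau(i,\cdot)$ starts in $T_b$, follows $V$, and ends in $T_t$.

Let $M$ be a deterministic Turing machine that runs forever on an initially blank one-way tape, starting at cell 0. Let $s$ be one of its states.

**Lemma 2.** *From $M$ and $s$ one can compute a tiling system with the following properties. Every tiling has $m=n$, called its size, and $\tau(i,j)$ is marked iff $i>j$. A tiling of size $m\ge1$ exists iff $M$ is in state $s$ after $m$ steps.*

*Proof.* We use the standard encoding of computations by pictures (see Giammarresi and Restivo 1997). Position $(i,j)$ holds the content of cell $i$ after $j$ steps, together with the sign of $i-j$. The bottom row is prescribed, and each other row is determined locally by the row below.

Require sign 0 in the top right corner, so that the picture is a square. The head then stays inside the picture, and we forbid any state other than $s$ in the top row. All these conditions concern $3\times3$ neighborhoods in the picture surrounded by a border symbol. Take the permitted neighborhoods as tiles, and let $H$ and $V$ require agreement on overlaps. Each of $T_l,T_r,T_b,T_t$ requires the border on the corresponding side. Mark the tiles whose center has positive sign. ∎

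**Step 2.** Build the environment. Its letters, encoded as distinct assignments to $\mathcal X$, are:

- the *block letters* $A,a,B,b$;
- the *labels* $(e,t,g)\in\{0,1\}\times T\times\{0,1\}$;
- three further letters $\rhd$, $\#$, $\bot$.

A *block* of *size* $i\ge0$ is a word $Aa^i$ or $Bb^i$. A *block word* is a nonempty sequence of blocks that alternates between the two kinds. The duty is $\Diamond\mathit{commit}$, where $\mathit{commit}\in\mathcal Y$. The other choices of the agent are encoded in further variables of $\mathcal Y$, with unused codes read as a default choice.

The environment chooses the first letter among $\rhd,A,B$. The letter $\rhd$ starts write mode, and the other two start test mode.

*Write mode.* Each action dictates the next letter, which can be any of those listed above. This lasts until the agent sets $\mathit{commit}$, which starts free mode.

*Free mode.* Each action, including the one that started the mode, either dictates a block letter or *asks*. After a question, the environment plays a label of its choice and then $\bot$ forever.

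*Test mode.* Here $\mathit{commit}$ has no effect on the environment. The letters so far form a block word $w$, and the action makes a *claim* about $w$. A claim is a partial label $(e,t,g)$:

- $e$ is always present, and is 0 by definition if $w$ ends in $A$ or $B$;
- $t$ is present iff $w$ has at least two blocks;
- $g$ is present iff $w$ has at least three blocks.

In particular, all first actions have the same effect on the environment. After a claim, the environment chooses one of the following:

1. open the next block;
2. extend the current block, provided $e=0$;
3. play a label that differs from the claim in some present component, and then $\bot$ forever;
4. play $\#$ and then $a$ forever, provided $e=1$ has been claimed in the first block.

The tiles claimed along the *second* block must obey the *tile rule*. In a $B$-block they start in $T_b$, follow $V$, and lie in $T_t$ when $e=1$. In an $A$-block the same holds with $T_l,H,T_r$. If a claim breaks the rule, the environment instead plays $a$ forever.

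Finally, just after a block has been opened, the agent may *quit* instead of claiming. The environment then plays $\bot$ forever. Let $t_k,g_k$ be the values claimed at the last letter of the $k$-th block. A request to quit is ignored unless the completed blocks satisfy both of the following:

- **(Q1)** $t_k=t_{k-1}$ for some $k\ge3$, or $g_k\ne g_{k-2}$ for some $k\ge5$;
- **(Q2)** $t_k$ and $t_{k-1}$ are both marked or both unmarked, for some $k\ge3$.

These rules are first-order conditions on the history, and they always allow some letter. So we can compute an environment-realizable LTL$_f$ formula $env$ stating that the last letter obeys them.

Call a history *committing* if it starts with $\rhd$ and its last action is the first to set $\mathit{commit}$. We first show that a large tiling makes committing lose a right.

**Lemma 3.** *If $h$ is committing and there is a tiling $\tau$ of size $m\ge|h|$, then $h$ forfeits an eventuality right.*

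*Proof.* Define a strategy $P$ as follows. In write mode, it dictates $\rhd$ another $m$ times, commits, and stops. In test mode, it sets $\mathit{commit}$ at once and makes these claims:

- $e=1$ iff the last block has size $m$;
- $t=\tau(i,j)$, where the last two blocks are $Aa^i$ and $Bb^j$, in either order;
- $g=1$ iff the last block is larger than the previous block of the same kind.

The claims obey the tile rule. The strategy quits as soon as it may. It stops immediately after $\#$, and otherwise after $m$ letters $\bot$.

*$P$ is a plan.* Blocks have size at most $m$, so a play that never stops has infinitely many blocks. We show that (Q1) and (Q2) eventually hold on it, so that $P$ quits after all.

Suppose that $g_k=g_{k-2}$ for all $k\ge5$. For each kind of block, the sizes then either increase forever, which is impossible, or never increase. Hence both sizes are eventually constant, and $t_k=t_{k-1}$ for large $k$. This gives (Q1).

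If (Q2) never holds, marked and unmarked tiles alternate. Let $i_1,j_1,i_2,j_2,\dots$ be the block sizes from the first $A$-block on. Then either $i_1>j_1\ge i_2>j_2\ge\cdots$ or $i_1\le j_1<i_2\le j_2<\cdots$. Both are impossible.

*After $h$, the environment can prevent every outcome of $P$ from occurring as a factor.* The values $e,t,g$ depend only on the last one, two and three blocks, respectively. So for any word $u$, the claims of $P$ at the block words that are suffixes of $u$ agree on their common components. If the agent asks when the letters so far are $u$, let the environment answer with a label $\lambda$ that agrees with all these claims.

The outcomes of $P$ have the forms
$$\rhd^{m+1},\qquad w\#,\qquad w\bot^m,\qquad w\mu\bot^m,$$
where $w$ is a block word and $\mu$ is a label that differs from the claim at $w$. In the second form, the first block of $w$ has size $m$. Thus every outcome is longer than $h$, and any occurrence of it must end after $h$.

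Neither $\rhd$ nor $\#$ is played after $h$, which excludes the first two forms. Every $\bot$ played after $h$ belongs to the run that immediately follows $\lambda$, which excludes the third form. For the fourth form we would need $\mu=\lambda$ and $w$ a suffix of $u$, contrary to the choice of $\lambda$. We conclude by Lemma 1. ∎

For the converse we use countdown words. Let $D_0=A$ and $D_k=Aa^kBb^{k-1}D_{k-1}$. Then $D_m$ is a suffix of $D_K$ whenever $m\le K$.

**Lemma 4.** *Let $h$ be a committing history whose last action dictates $a$. If $h$ forfeits an eventuality right, then there is a tiling of some size $m$ such that $\bar h$ does not end in $D_m\#$.*

*Proof.* By Lemma 1, there is a plan $P$ such that $h$ does not force $\Sigma^*\mathrm{Out}(P)$. We extract a tiling from the behavior of $P$ in test mode.

*(a) $P$ never stops at a block word and never breaks the tile rule.* Otherwise $P$ has an outcome consisting of block letters, which the agent can dictate after $h$. Call a block word a *claim node* if it is a node of $P$ at which $P$ does not quit.

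*(b) If $w,w'$ are claim nodes and $w'$ is a suffix of $w$, their claims agree on common components.* Suppose not. After $h$, the agent dictates $w$ and asks. Any answer $\mu$ differs from one of the two claims. So $P$ has an outcome $w\mu\bot^k$ or $w'\mu\bot^k$, for some $k\ge0$. The agent waits $k$ steps and stops. This forces $\Sigma^*\mathrm{Out}(P)$, a contradiction.

*(c) $P$ fixes a rectangle.* Since $P$ is finite, (a) gives a first $m\ge1$ such that $e=1$ is claimed at $Aa^m$. Define $n$ in the same way from $Bb^n$. By (b), at a claim node whose last block is $Aa^i$ with $i\le m$, we have $e=1$ iff $i=m$. The same holds for $B$-blocks and $n$.

Hence, until $P$ quits, the environment may play any block word whose $A$-blocks have size at most $m$ and whose $B$-blocks have size at most $n$. Quitting needs three completed blocks. So for $i\le m$ and $j\le n$ we can define
$$\tau(i,j)=\text{the tile claimed at }Aa^iBb^j,\qquad \tau'(i,j)=\text{the tile claimed at }Bb^jAa^i .$$
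By the tile rule, the columns of $\tau$ and the rows of $\tau'$ are correct.

*(d) $\tau=\tau'$.* Let the environment play $(Aa^iBb^j)^\omega$. By (a) and finiteness, $P$ quits at some point, and (Q1) holds there. Let $w_k$ consist of the first $k$ blocks. For each completed block $k\ge5$, the claim node $w_{k-2}$ is a suffix of the claim node $w_k$. So $g_k=g_{k-2}$ by (b).

Therefore (Q1) holds because $t_k=t_{k-1}$ for some $k$. One of $w_k,w_{k-1}$ ends in $Aa^iBb^j$ and the other in $Bb^jAa^i$. By (b), these two equal tiles are $\tau(i,j)$ and $\tau'(i,j)$.

Thus $\tau$ is a tiling. By Lemma 2, $m=n$, and $\tau(i,j)$ is marked iff $i>j$.

*(e) $P$ has an outcome $D_m\#a^k$.* Let the environment play $D_m$. By (b) and (d), the tiles $t_2,t_3,t_4,\dots$ are
$$\tau(m,m-1),\ \tau(m-1,m-1),\ \tau(m-1,m-2),\ \dots$$
They are alternately marked and unmarked, so (Q2) fails and $P$ cannot quit. Since $e=1$ was claimed in the first block, $\#$ is legal after $D_m$. This gives the outcome.

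If $\bar h$ ended in $D_m\#$, the agent could stop after $k$ further letters $a$ and force $\Sigma^*\mathrm{Out}(P)$. So it does not end in $D_m\#$. ∎

### 3.2 Undecidability

**Theorem 1.** *For eventuality rights over $\mathcal X$, realizability of LTL$_f$ synthesis with all rights is $\Sigma^0_2$-complete. Deciding whether a given plan maintains all rights is $\Pi^0_1$-complete. Both lower bounds hold for the duty $\Diamond\mathit{commit}$, where $\mathit{commit}$ is an agent variable.*

*Proof.* **Membership.** Plans are finite objects. Whether a history forces $\Sigma^*\mathrm{Out}(P)$ is decided by a finite reachability game. By Lemma 1, maintaining all rights is a universal quantification over $P$ of a decidable condition. Realizability adds an existential quantifier over plans.

**Hardness.** It is $\Sigma^0_2$-hard to decide whether a recursively enumerable set is finite (Soare 1987). Let $M$ enumerate the set and enter $s$ once for each new element. By Lemma 2, the set is finite iff the sizes of tilings are bounded.

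Suppose that the sizes are unbounded. When the first letter is $\rhd$, every plan passes through a committing history. That history forfeits a right by Lemma 3, so the instance is unrealizable.

Suppose that the sizes are at most $K$. Consider the following plan. After a first letter $A$ or $B$, it sets $\mathit{commit}$ and stops. After $\rhd$, it writes $D_K\#$, commits while dictating $a$, and stops. We check that each of its histories forces $\Sigma^*\mathrm{Out}(P)$, for every plan $P$.

- From the empty history, follow $P$. Do the same after a first letter $A$ or $B$, where the first action had no effect on the environment.
- From a history in write mode, dictate any outcome of $P$, commit at its last letter, and stop.
- The committing history ends in $D_m\#$ for every $m\le K$, so Lemma 4 applies.

Hence the instance is realizable.

For the second problem, take machines that remain in $s$ once they have entered it. Whether such a machine never enters $s$ is $\Pi^0_1$-hard. Consider the plan that commits at the first step, dictating $a$ if the letter was $\rhd$, and stops. If $s$ is never entered, there are no tilings, and this plan maintains all rights by Lemma 4 and the first item above. Otherwise there is a tiling, and the plan forfeits a right by Lemma 3. ∎

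The lower bounds need only very simple rights. The proof of Lemma 3 shows that the right "one of the words $u_1,\dots,u_k$ occurs as a factor" is forfeited, where the $u_i$ are the outcomes of $P$. So hardness holds for every class of eventuality rights over $\mathcal X$ that contains those of this form.

Nor can we settle the question by testing all short rights.

**Corollary 1.** *Among plans that forfeit an eventuality right, the size of the smallest forfeited one has no computable bound in terms of the instance and the plan.*

*Proof.* Given such a bound, we could test the finitely many candidate rights one by one, contradicting Theorem 1. ∎

## 4 Handling All Rights with a Signal

We now equip the agent with a lamp.

**Definition 3 (LTL$_f$ synthesis with all rights and a signal).** Fix a finite set $C$ of at least three *colors*. Along with each action the agent shows a color, encoded in fresh variables that occur in neither $env$ nor $\varphi_d$. Eventuality rights may mention these variables as well as $\mathcal X$. Everything else is as in Definitions 1 and 2.

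Two spare Boolean variables are thus enough. The arena is unchanged, but there are more rights to maintain, so the answer can change.

**Example 2.** In Example 1, take colors $\alpha\ne\beta$. Consider the right "some three consecutive letters, other than 001 and 110, are colored $\alpha\beta\beta$". It is achievable by pressing the button. Without the button it is forfeited: the environment repeats each letter colored $\alpha$, and switches letters if the repetition is colored $\beta$.

Forcing now concerns languages $K\subseteq(\Sigma\times C)^*$. Splitting a plan at its root gives
$$q\text{ forces }K\iff \begin{array}{l}(q\in F\text{ and }\epsilon\in K),\text{ or, for every legal }x,\\ \text{some }p\in\Delta(q,x)\text{ forces }(x,c)^{-1}K\text{ for some }c\in C.\end{array}\tag{1}$$
We continue to write $\mathrm{Out}(P)$ for the outcomes of $P$ without their colors.

### 4.1 Synthesis Technique

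We first characterize the states at which some right has been lost.

A *restriction* is a set $E$ of pairs $(q,x)$, with $x$ legal at $q$, such that $\Delta(q,x)\subseteq U_E$ for every $(q,x)\in E$. Here $U_E$ is the set of states occurring in $E$. Thus, from $U_E$, the environment can use moves of $E$ forever.

For finite $L\subseteq\Sigma^*$, we define the set $\mathrm{Esc}_E(L)\subseteq U_E$ of states from which the environment can defeat $L$ using these moves. Let $\mathrm{Esc}_E(\emptyset)=U_E$. For nonempty $L$, recursively on the length of its longest word, let
$$q\in\mathrm{Esc}_E(L)\iff \begin{array}{l}(q\notin F\text{ or }\epsilon\notin L),\text{ and there is }x\text{ with}\\ (q,x)\in E\text{ and }\Delta(q,x)\subseteq\mathrm{Esc}_E(x^{-1}L).\end{array}\tag{2}$$
Equivalence (2) also holds for $L=\emptyset$. We call $E$ a *trap* if there is a plan $P$ with
$$\Delta(q,x)\subseteq\mathrm{Esc}_E\big(x^{-1}\mathrm{Out}(P)\big)\quad\text{for all }(q,x)\in E.\tag{3}$$
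Intuitively, whenever the agent announces that the letter just played begins an imitation of $P$, the environment can spoil the attempt without leaving $E$.

**Lemma 5.** *With a signal, a history $h$ forfeits some eventuality right iff $q_h\in U_E$ for some trap $E$.*

*Proof.* ($\Leftarrow$) Let $P$ witness (3). Choose distinct colors $\alpha,\beta$ that both differ from the last color of $h$, if there is one. Consider the right "some suffix spells a word of $\mathrm{Out}(P)$ and has colors in $\alpha\beta^*$". It is achieved by following $P$ with these colors.

After $h$, the environment keeps a finite language $L$, initially empty, and the invariant that the current state is in $\mathrm{Esc}_E(L)$. It plays a letter $x$ given by (2), and then updates $L$ according to the color shown.

- On $\alpha$, it sets $L:=x^{-1}\mathrm{Out}(P)$. The invariant holds by (3).
- On $\beta$, it sets $L:=x^{-1}L$. The invariant holds by the choice of $x$.
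- Otherwise it sets $L:=\emptyset$. The invariant holds because $E$ is a restriction.

No suffix with colors in $\alpha\beta^*$ begins inside $h$. So the right holds exactly when $\epsilon\in L$. At such moments the state is outside $F$, by (2). Hence $h$ forfeits the right.

($\Rightarrow$) Let $K$ be the language of the forfeited right, and let $P$ be a colored plan that achieves it. Since the right is an eventuality, $K\subseteq v^{-1}K$ for every colored word $v$. Define
$$E=\{(q,x)\mid x\text{ is legal at }q,\text{ and no }p\in\Delta(q,x)\text{ forces }(x,c)^{-1}K\text{ for any }c\}.$$

We start with an observation. Suppose that $q$ does not force $v^{-1}K$. By (1), there is a legal $x$ such that no $p\in\Delta(q,x)$ forces $(x,c)^{-1}v^{-1}K$ for any $c$. These languages contain $(x,c)^{-1}K$, so $(q,x)\in E$.

Taking for $v$ the colored word of $h$ gives $q_h\in U_E$. Taking words $v$ of length one shows that $E$ is a restriction.

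Next, let $u$ be a node of $P$ and $\hat u$ its colored version. We claim that every $q$ that does not force $\hat u^{-1}K$ belongs to $\mathrm{Esc}_E(u^{-1}\mathrm{Out}(P))$. We verify (2) by induction from the leaves.

If $u$ is a leaf, then $\hat u\in K$, so $q\notin F$ by (1). This gives the first condition of (2). For the second, take the letter $x$ supplied by the observation with $v=\hat u$. If $ux$ is a node of $P$, the induction hypothesis applies to every $p\in\Delta(q,x)$. Otherwise $(ux)^{-1}\mathrm{Out}(P)$ is empty, and $\Delta(q,x)\subseteq U_E$ suffices. This proves the claim.

Finally, let $(q,x)\in E$. If $x$ is a node of $P$, then the inclusion in (3) follows from the claim with $u=x$. Otherwise it reads $\Delta(q,x)\subseteq U_E$, which holds. So $E$ is a trap. ∎

The lemma leads to a two-step procedure.

**Step 1.** Compute the traps. For each restriction $E$, we collect all pairs $(r,\mathrm{Esc}_E(\mathrm{Out}(P)))$, where $P$ is a plan from $r$. Start with the pairs $(r,U_E\setminus F)$ for $r\in F$, which come from stopping at once.

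Call a family $(S_x)_{x\in\Sigma}$ of sets of states *available at $r$* if:

- for each $x$ legal at $r$, some pair $(r',S_x)$ with $r'\in\Delta(r,x)$ has been collected;
- $S_x=U_E$ for every other $x$.

For each available family, add the pair
$$\big(r,\ \{q\mid \Delta(q,x)\subseteq S_x\text{ for some }x\text{ with }(q,x)\in E\}\big),$$
and repeat until nothing changes. By (2) and induction on the height of plans, exactly the intended pairs are collected. Since $q_0\notin F$, the restriction $E$ is a trap iff some family available at $q_0$ satisfies $\Delta(q,x)\subseteq S_x$ for all $(q,x)\in E$.

**Step 2.** Compute the strategy. Let $\mathsf{All}$ be the set of states that belong to $U_E$ for no trap $E$. Solve the game on $\mathcal A$ in which the agent must reach $F$ while visiting only states of $\mathsf{All}$, and stop on reaching $F$. This is the reachability-safety game of Zhu and De Giacomo (2022), with $\mathsf{All}$ in place of the winning region of a single right.

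**Theorem 2.** *With a signal of at least three colors, $\mathcal P$ is realizable iff the agent wins the game of Step 2. In that case, a strategy that is memoryless on $\mathcal A$ and maintains all rights can be computed from $\mathcal A$ in time $2^{O(|Q||\Sigma|)}$.*

*Proof.* By Lemma 5, a plan maintains all rights iff it stays in $\mathsf{All}$. Reachability-safety games have memoryless winning strategies, computable in polynomial time. Step 1 considers at most $2^{|Q||\Sigma|}$ restrictions. For each of them there are at most $|Q|2^{|Q|}$ pairs and $2^{|Q||\Sigma|}$ families. ∎

### 4.2 Complexity

The procedure costs one exponential more than synthesis with a single right, and this cannot be avoided. Our proof follows the pattern of the lower bound for equivalence of tree automata (Seidl 1990). It compares long addresses by referring to the last position of every prefix, an idea used by Bansal et al. (2023).

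**Theorem 3.** *With a signal of at least three colors, and eventuality rights over $\mathcal X$ and the signal, realizability of LTL$_f$ synthesis with all rights is 3EXPTIME-complete. Hardness holds for the duty $\mathit{true}$.*

*Proof.* **Membership.** The arena has doubly exponential size, so Theorem 2 gives the bound.

**Hardness.** 3EXPTIME equals alternating doubly exponential space (Chandra, Kozen, and Stockmeyer 1981). Let $M$ be an alternating machine that uses $2^{2^n}$ cells on input $z$, with $n\ge|z|$ polynomial in $|z|$. We may assume that each move is determined by an existential bit followed by a universal bit. We construct an instance that is realizable iff $M$ does not accept $z$.

*Encoding.* A *cell* is a word of $2^n$ letters. Its $k$-th letter carries:

- the *index* $k$, in variables $i_1,\dots,i_n$;
- the $k$-th bit of the cell's address, least significant first, in a variable $\mathit{bit}$;
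- a carry flag, set iff all lower bits are 1;
- the cell's *content*, namely the symbols at this tape position and its two neighbors, including head and state.

A configuration lists its cells in order of address. A *transcript* is a computation from the initial configuration to an accepting one, with the two bits of each move written as special letters between the configurations.

Call a word *well-formed* if it consists of lists of cells separated by pairs of bit letters, and:

- indices and carry flags are correct;
- contents are constant within a cell and consistent between adjacent cells and at the ends of each list;
- each list starts at address 0 and ends at its first all-ones address;
- the first list has the initial contents and the last is accepting.

An LTL$_f$ formula of polynomial size expresses this. A well-formed word fails to be a transcript iff it has one of two errors.

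- **(E1)** Two letters with the same index lie in adjacent cells of a list, and the later address bit differs from the sum modulo 2 of the earlier bit and its carry flag.
- **(E2)** Two cells with the same address lie in consecutive lists, and the later tape symbol is not the one determined by the earlier content and the two bits of the move.

*The environment.* The first letter is $\rhd$, and the first action chooses between *proving* and *waiting*. While the agent waits, the environment plays $\rhd$. Each later action of a waiting agent either continues to wait or starts *auditing*.

A proving or auditing action, including the one that starts the mode, makes a request. It either dictates a cell letter, an existential bit or $\checkmark$, or it asks for a universal bit, which the environment chooses. After $\checkmark$ the environment plays $\bot$ forever.

An auditing action may also put marks $d,p,p'$ on the letter just written, and when it asks, it must predict the answer. Marks and predictions are variables of $\mathcal Y$. A wrong prediction *releases* the agent for good. If an unreleased auditing agent has a history that violates the formula $\theta$ below, the environment ignores the request and plays $\bot$ forever.

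Write $\mathrm{fin}(\chi)$ for $\Diamond(\mathit{last}\wedge\chi)$. The first conjunct of $\theta$ is
$$\mathrm{fin}(p')\to\Box\Big(\big(p\wedge\textstyle\bigwedge_{k}(i_k\leftrightarrow\mathrm{fin}(i_k))\big)\to\big(\mathit{bit}\leftrightarrow\mathrm{fin}(\mathit{bit})\big)\Big).$$
If $p$ covers one cell and $p'$ a later one, this holds on all prefixes iff the two addresses are equal. The second conjunct says that, if the last action dictates $\checkmark$, then one of the following holds:

- the word written while auditing is not well-formed;
- exactly two letters carry $d$, and they witness (E1);
- $p$ and $p'$ each cover exactly one cell, in this order, and these cells witness (E2) except possibly for the equality of their addresses.

Both conjuncts have polynomial size. So does $env$, which states that the last letter obeys the rules and evaluates $\theta$ on the trace without its last position.

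By construction, an unreleased auditor can never follow a transcript by $\checkmark$. For any other word it can choose marks that keep $\theta$ true throughout, including when it dictates $\checkmark$.

*Correctness.* The duty is $\mathit{true}$, so the instance is realizable iff some history of length one forfeits nothing. Proving forfeits the right to see $\rhd\rhd$. It remains to consider a history $h$ of length one that waits.

Suppose that $M$ accepts. Let $P$ prove by writing the computation of a winning existential strategy, dictating $\checkmark$, and stopping. Every outcome is $\rhd u\checkmark$ for a transcript $u$. After $h$, the environment answers every question as predicted. The agent is never released, so no outcome of $P$ ever occurs. Thus $h$ forfeits the right that some suffix spell an outcome of $P$.

Suppose that $M$ does not accept, and let $P$ be any colored plan. We show that after $h$ the agent can make the play end with a colored leaf of $P$. This satisfies every eventuality right that $P$ achieves. If $P$ starts by waiting, the agent replays $P$ from the second $\rhd$.

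If $P$ starts by proving, then some leaf of $P$ is not of the form $\rhd u\checkmark\bot^k$ with $u$ a transcript. Otherwise the existential bits of $P$ would be a winning strategy in $M$. The agent starts auditing at the second $\rhd$, copies the requests and colors of $P$, and predicts the answers that lead to this leaf. If the leaf contains $\checkmark$, it uses marks that justify $\checkmark$. Otherwise it uses no marks. As long as the predictions are correct, $\theta$ holds, and the first wrong prediction releases the agent. In both cases the agent follows $P$ to a leaf. So $h$ forfeits nothing. ∎

## 5 Conclusion

Maintaining one given right is no harder than ordinary LTL$_f$ synthesis. We have shown that maintaining all achievable eventuality rights over the environment variables is $\Sigma^0_2$-complete, and that even a given finite strategy cannot be checked algorithmically. When rights can also refer to a free signal with three values, the loss of a right depends only on the current state. Synthesis then reduces to a reachability-safety game over a computable set of states, and realizability is 3EXPTIME-complete.

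Two cases are not covered by our results. The lower bounds use actions that rights cannot mention, so we do not know whether the problem is decidable when rights range over all of $\mathcal X\cup\mathcal Y$ and there is no signal. Also, Lemma 5 uses a third color to prevent an attempt from starting inside the history, and we leave open whether two colors suffice for decidability.
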